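# Near-Linear Sinkhorn Iterations on the 2-Sphere: Arbitrary Points and Small Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sinkhorn iteration multiplies a kernel by a positive vector and divides by the result, so every entry of the product is needed to relative accuracy. On the sphere $\mathbb S^2$, the spherical harmonic algorithm of Houédry et al. takes $O(n^{3/2})$ operations on structured grids and becomes unstable when the regularization $\varepsilon$ is small. We construct a deterministic algorithm that applies the heat kernel, or the geodesic Gibbs kernel, to any positive vector on any $n$ points of $\mathbb S^2$, for any $0<\varepsilon\le1$. It has entrywise relative error $\delta$ and uses $n\log^{O(1)}(n/(\varepsilon\delta))$ real-arithmetic operations, which is optimal up to the logarithmic factor. The construction uses positive Ma–Trudinger–Wang curvature to reduce the product to Euclidean problems of near-linear total size. The same bound for the Gibbs kernel on $\mathbb S^4$ would solve Hopcroft's problem, with polynomially bounded integer coordinates, in near-linear time.

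## 1 Introduction

**Numerical OT on the sphere.** Entropic optimal transport (OT) is usually computed with Sinkhorn's algorithm [2], whose iterations cost $O(n^2)$ on $n$ points. Following the convolutional approach of [3], Houédry, Legheraba, Buecher and Courty [1] use the heat kernel of $\mathbb S^2$ and apply it with spherical harmonic transforms. Their algorithm, SHOT, takes $O(n^{3/2})$ operations per iteration on equiangular and HEALPix grids. They report instabilities for small $\varepsilon$ and ask for a wider operating range. They also point out that the geodesic Gibbs kernel lacks both a fast convolution and the inner-product structure used by Euclidean solvers.

The difficulty is that entries of the kernel can differ by a factor of about $e^{\pi^2/\varepsilon}$, so a small absolute error is not enough. Berman [4] uses fast spherical transforms with $\varepsilon$ of the order of the grid spacing. Nyström approximation [5] needs a rank polynomial in $1/\varepsilon$. Multiscale truncation [6, 7] drops negligible pairs, but on arbitrary point sets about $n^2$ pairs may remain.

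**Kernel sums at any temperature.** For kernels $e^{\langle x,y\rangle/\varepsilon}$ on $\mathbb R^k$, Gupta et al. [8] obtain time $n^{2-1/k}$ up to logarithmic factors. They discard terms far below the maximum and expand the others in polynomials. Huang and Chen [9] match the best known bounds for maximum inner product search. These bounds are near-linear for $k\le3$ and about $n^{4/3}$ for $k=4$; see also *Near-Linear Attention in Three Dimensions*, cited in [9].

A Sinkhorn potential takes up one coordinate. The planar Gaussian kernel therefore corresponds to $k=3$, and the chordal kernel on $\mathbb S^2$ to $k=4$. These results do not cover the squared geodesic distance, which is not an inner product and is singular at antipodal pairs. For the heat and geodesic Gibbs kernels on arbitrary points, we know of no earlier near-linear bound with polylogarithmic dependence on $1/\varepsilon$.

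Our main tool is the curvature condition of Ma, Trudinger and Wang (MTW) [10], which Loeper [11] verified on the sphere. Kitagawa, Mérigot and Thibert [12] used its weak form in semi-discrete OT. We use its strong form to control all the pairs that contribute to a kernel sum.

**Contributions.**

- We apply the heat and geodesic Gibbs kernels of $\mathbb S^2$ to a positive vector in $n\log^{O(1)}(n/(\varepsilon\delta))$ real operations, with relative error $\delta$, for $0<\varepsilon\le1$. There is no assumption on the points or on the range of the vector.
- We prove that, for analytic strong MTW costs in dimension two, the contributing pairs can be covered by nearly Euclidean blocks of near-linear total size. On the sphere we extend this up to the antipode.
- We deduce a complexity bound for unbalanced transport potentials, and record a conditional obstruction on $\mathbb S^4$.

## 2 Background

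Let $d$ be the geodesic distance and $\mathcal H_t$ the heat kernel of the unit sphere. Algorithm 1 of [1] uses $\mathcal H_{\varepsilon/4}$ in place of the Gibbs kernel $\mathcal K_\varepsilon=e^{-d^2/\varepsilon}$.

Throughout, $X$ and $Y$ have at most $n$ points each, $0<\varepsilon\le1$, $0<\delta\le1/2$, and
$$\Lambda=\log\frac{4n}{\varepsilon\delta}.$$
Arithmetic, comparisons and elementary functions of real numbers have unit cost. The constant $C$ may change from line to line.

**Definition 2.1 (Blocks and fast kernels).** A *block* is a product $A\times B\subset X\times Y$. Its *size* is $|A|+|B|$. A positive kernel $K$ is *fast* on the block if, for every positive $v$ and every accuracy $e^{-O(\Lambda)}$, all the sums
$$Kv(x)=\sum_{y\in B}K(x,y)v(y),\qquad x\in A,$$
can be computed to that relative accuracy in $(|A|+|B|)\Lambda^{O(1)}$ operations.

**The MTW condition.** We use a normal form from regularity theory [13]. Let $c$ be real-analytic near $(x,y)\in\mathbb R^2\times\mathbb R^2$, with $M=(\partial_{x_i}\partial_{y_j}c(x,y))$ invertible. Put
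$$\Delta(\xi,\zeta)=c(x+\xi,y+\zeta)-c(x+\xi,y)-c(x,y+\zeta)+c(x,y),$$
$$p(\xi)=\nabla_yc(x,y)-\nabla_yc(x+\xi,y),\qquad q(\zeta)=M^{-1}\big(\nabla_xc(x,y+\zeta)-\nabla_xc(x,y)\big).$$
The functions $\Delta$ and $-\langle p,q\rangle$ have the same values and gradients on $\{\xi=0\}$ and on $\{\zeta=0\}$. Hence
$$\Delta=-\langle p,q\rangle+R,\tag{1}$$
where every monomial of $R$ has degree at least two in $\xi$ and at least two in $\zeta$. In particular, $|R|\le C|\xi|^2|\zeta|^2$ for small complex arguments. Let $R_4$ be the quartic part of $R$.

**Definition 2.2 (Regular costs).** The cost is *strong MTW* at $(x,y)$ if $M$ is invertible and $R_4(\xi,\zeta)<0$ for all nonzero real $\xi,\zeta$ with $\xi^\top M\zeta=0$. It is *regular* if:

- it is real-analytic near a product of two compact rectangles;
- it is strong MTW on that product;
- it and its first two derivatives can be evaluated at unit cost.

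We allow analytic dependence on parameters in a compact set. All constants below are then uniform in the parameters.

The inequality on $R_4$ has an equivalent classical form. Using $P=\nabla_xc(x,y)$ as a coordinate for $y$, the function $P\mapsto-D_x^2c(\xi,\xi)$ has positive second derivative in the direction orthogonal to $\xi$.

The condition is preserved by separate changes of coordinates in $x$ and $y$, by positive factors, and by adding *separable* terms $a(x)+b(y)$.

**Theorem 2.3 (Loeper [11]).** *The cost $d^2$ on $\mathbb S^2$ is strong MTW at every non-antipodal pair.*

## 3 Near-Linear Spherical Convolution

### 3.1 Theoretical framework

**Theorem 3.1.** *Let $K$ be $\mathcal H_{\varepsilon/4}$ or $\mathcal K_\varepsilon$. There is a deterministic algorithm that, given any $X,Y\subset\mathbb S^2$ and any $v:Y\to(0,\infty)$, computes $\widehat w$ with*
$$|\widehat w(x)-Kv(x)|\le\delta\,Kv(x)\qquad\text{for all }x\in X,$$
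*in $n\Lambda^{O(1)}$ operations. The implied constants are absolute.*

Writing the output already takes $\Omega(n)$ operations. Away from antipodal pairs, the only geometric input to the proof is curvature.

**Theorem 3.2.** *If $c$ is regular, then $e^{-c/\varepsilon}$ is fast on every block in its domain, with constants depending on $c$.*

The proofs of both theorems are completed in Appendix A.6. They rest on the following description of the pairs that matter.

**Tight pairs and curvature.** A set $G\subset X\times Y$ is *$\eta$-tight* if we are given functions $f$ and $h$ such that
$$D(x,y):=c(x,y)+f(x)+h(y)$$
is nonnegative on $X\times Y$ and at most $\eta$ on $G$. The points of a pair in $G$ are *partners*. Points with no partner will be ignored.

A *patch* is a product of two squares of a small constant side $r_0$, in linear coordinates for which $M=-I$ at the center. By cutting both rectangles into small cells, we split $X\times Y$ into $O(1)$ disjoint blocks, each contained in a patch.

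Let $e_1,\dots,e_8$ be equally spaced unit vectors. For a point $z$ of $X$ or $Y$, choose for each $k$ a partner of $z$ that maximizes $\langle e_k,\cdot\rangle$. Let $\Sigma(z)$ be the set of these partners.

**Lemma 3.3.** *Let $c$ be regular, let $X\times Y$ lie in a patch, and let $G$ be $\eta$-tight. Then every $(x,y)\in G$ satisfies*
$$\operatorname{dist}(x,\Sigma(y))\cdot\operatorname{dist}(y,\Sigma(x))\le C\sqrt\eta .$$

The proof is in Appendix A.1. The inequality is false for the Euclidean cost, since all pairs between two orthogonal segments form a $0$-tight set. With positive curvature, eight partners per point locate every tight pair up to squares of sides $r,r'$ with $rr'\approx\sqrt\eta$. This is exactly the scale at which the remainder in (1) drops to $O(\eta)$.

**Flat blocks.** Let $\mathbb D=\{z\in\mathbb C^4:\max_i|z_i|\le2\}$. A block is *$\eta$-flat* if we are given a representation
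$$c(x,y)=-\langle p_x,q_y\rangle+a_x+b_y+R(\alpha_x,\beta_y).$$
Here $p_x,q_y\in\mathbb R^2$ and $\alpha_x,\beta_y\in[-1,1]^2$. The function $R$ is holomorphic with $|R|\le\eta$ on $\mathbb D$. On $[-1,1]^4$ it is real and can be evaluated in $O(1)$ operations. Sub-blocks of a flat block are flat.

**Proposition 3.4.** *There is a constant $\rho_0>0$ with the following property. Assume one of the following:*

1. *$c$ is regular.*
2. *$c=d^2$, and $X$ and $-Y$ lie in caps of radius $\rho/20$ whose centers are at distance $\rho$, where $e^{-O(\Lambda)}\le\rho\le\rho_0$.*

*Let $\eta\ge e^{-O(\Lambda)}$, and let $G$ be an $\eta$-tight union of blocks of total size $W$. In $(W+|X|+|Y|)\Lambda^{O(1)}$ operations, one can cover $G$ by $(\eta/40)$-flat blocks so that each point lies in $O(\Lambda)$ blocks and each pair of $X\times Y$ lies in $O(1)$ blocks.*

The two cases are proved in Appendices A.2 and A.3.

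### 3.2 Algorithm

Inside flat blocks we use a planar routine. Near-linear summation in this Euclidean setting is known (see [9]). We need the blocks themselves, so we give a proof in Appendix A.4.

**Lemma 3.5.** *Let $s(x,y)=\langle p_x,q_y\rangle+a_x+b_y$ on a block of size $N$, with $p_x,q_y\in\mathbb R^2$. Put $\varphi(x)=\max_ys(x,y)$, and let $\eta>0$. In $O(N\log^2N)$ operations one can compute:*

- *a function $\widetilde\varphi$ with $\varphi\le\widetilde\varphi\le\varphi+\eta$;*
- *disjoint blocks of total size $O(N\log^2N)$ that contain all pairs with $s\ge\varphi-\eta$, and only pairs with $s\ge\widetilde\varphi-3\eta$.*

Proposition 3.4 turns a tight set into flat blocks, and Lemma 3.5 turns flat blocks into a tighter set. We alternate the two while halving the tolerance, in the spirit of $\varepsilon$-scaling [6].

> **Algorithm 1: Gibbs convolution in either setting of Proposition 3.4**
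>
> *Input:* a cost with $0\le c\le c_{\max}$, the potential $g=\varepsilon\log v$, and an accuracy $\delta'$.
>
> 1. Set $\eta_*=\varepsilon\log(2n/\delta')$. Let $\eta=2^k\eta_*$, with $k\ge0$ minimal such that $\eta\ge c_{\max}$. Set $f\equiv\max g$ and $G=X\times\{y:g(y)\ge\max g-2\eta\}$.
> 2. Cover $G$ by $(\eta/2)$-flat blocks.
> 3. If $\eta>\eta_*$, halve $\eta$, update $f$ and $G$ by applying Lemma 3.5 in each block, and return to step 2.
> 4. Sum $e^{(g-c)/\varepsilon}$ over the union of the flat blocks.

**Complexity.** There are $O(\Lambda)$ rounds. In each round the flat blocks have total size $O(n\Lambda)$ and $G$ has total size $O(n\Lambda^3)$. These bounds do not compound, because the size of the output of Proposition 3.4 does not depend on $W$.

On the whole sphere, we first group pairs by their distance from being antipodal, which costs another factor $O(\Lambda)$. Within each resulting block, the heat kernel differs from the Gibbs kernel by a factor of polylogarithmic numerical rank.

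## 4 Consequences and Limits

### 4.1 Unbalanced transport

Let $\mu,\nu$ be positive measures on $X,Y\subset\mathbb S^2$, let $0<\tau<\infty$, and put $J=1+\tau/\varepsilon$. For either kernel $K$, the unbalanced entropic potentials [14] form the fixed point of
$$(f,g)\longmapsto-\frac{\tau\varepsilon}{\tau+\varepsilon}\Big(\log K(\nu e^{g/\varepsilon}),\ \log K^\top(\mu e^{f/\varepsilon})\Big).$$
Potentials of this kind produce the regional bias maps in [1].

**Corollary 4.1.** *If both total masses lie in $[e^{-\Lambda},e^\Lambda]$, the potentials can be computed to uniform error $\delta$ in $nJ(\Lambda+\log J)^{O(1)}$ operations.*

*Proof.* The map is a $(1-1/J)$-contraction in the uniform norm. The image of $0$ has norm $O(\Lambda)$; for the heat kernel this uses Lemma B.1. Hence $O(J\log(J\Lambda/\delta))$ iterations suffice, each computed with relative error $\delta/(4J)$. ∎

### 4.2 Higher-dimensional spheres

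Hopcroft's problem asks whether one of $n$ planar points lies on one of $n$ lines. The best bound we know of is $O(n^{4/3})$ [15], and Erickson proved a matching lower bound for partitioning algorithms [16]. The next reduction uses the standard quadratic lifting [17].

**Proposition 4.2.** *If Theorem 3.1 held for $\mathcal K_\varepsilon$ on $\mathbb S^4$, then Hopcroft's problem with integer coordinates of size $n^{O(1)}$ could be solved in $n\log^{O(1)}n$ operations.*

*Proof.* Represent points and lines by nonzero vectors in $\mathbb Z^3$. The matrix $V(a)=\sqrt{3/2}\,(aa^\top/|a|^2-I/3)$ is a unit vector in the five-dimensional space of traceless symmetric matrices, and
$$\langle V(a),-V(b)\rangle=\frac12-\frac32\,\frac{\langle a,b\rangle^2}{|a|^2|b|^2}.$$
The squared distance from $V(a)$ to $-V(b)$ is therefore $\pi^2/9$ for an incidence and at least $\pi^2/9+n^{-O(1)}$ otherwise. One product with $v=1$, $\delta=1/2$ and a small enough $\varepsilon=n^{-O(1)}$ distinguishes the two cases. ∎

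## 5 Discussion and Future Work

On $\mathbb S^2$, the cost of a Sinkhorn iteration can be brought down to the size of its input, up to a polylogarithmic factor, without a grid or a band limit.

The result is asymptotic. We have not implemented the algorithm, optimized the logarithmic exponent, or analyzed rounding errors. The blocks depend on the input vector, so SHOT may well remain faster on GPUs in the range where it is stable.

Proposition 4.2 is only a conditional obstruction. The case of $\mathbb S^3$ remains open, as does that of surfaces where the MTW condition fails.

## References

[1] P. Houédry, I. Legheraba, L. Buecher, N. Courty. Spherical harmonic optimal transport: application to climate models comparisons. arXiv:2605.18389, 2026.

[2] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NeurIPS, 2013.

[3] J. Solomon et al. Convolutional Wasserstein distances. ACM Trans. Graph., 2015.

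[4] R. Berman. The Sinkhorn algorithm, parabolic optimal transport and geometric Monge–Ampère equations. Numer. Math., 2020.

[5] J. Altschuler, F. Bach, A. Rudi, J. Niles-Weed. Massively scalable Sinkhorn distances via the Nyström method. NeurIPS, 2019.

[6] B. Schmitzer. Stabilized sparse scaling algorithms for entropy regularized transport problems. SIAM J. Sci. Comput., 2019.

[7] F. Ye, Y. C. F. Lim, N. Wang, D. Wertheimer. FlashSinkhorn 2: block-sparse entropic optimal transport. arXiv:2610.02395, 2026.

[8] S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye. Subquadratic algorithms and hardness for attention with any temperature. ICLR, 2026.

[9] Z. Huang, G. Chen. Softmax attention with any temperature in fixed dimension: matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.

[10] X.-N. Ma, N. Trudinger, X.-J. Wang. Regularity of potential functions of the optimal transportation problem. Arch. Ration. Mech. Anal., 2005.

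[11] G. Loeper. Regularity of optimal maps on the sphere: the quadratic cost and the reflector antenna. Arch. Ration. Mech. Anal., 2011.

[12] J. Kitagawa, Q. Mérigot, B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. J. Eur. Math. Soc., 2019.

[13] J. Liu, N. Trudinger, X.-J. Wang. Interior $C^{2,\alpha}$ regularity for potential functions in optimal transportation. Comm. PDE, 2010.

[14] T. Séjourné, J. Feydy, F.-X. Vialard, A. Trouvé, G. Peyré. Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958, 2019.

[15] T. Chan, D. W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. SODA, 2022.

[16] J. Erickson. New lower bounds for Hopcroft's problem. Discrete Comput. Geom., 1996.

[17] J. Erickson. On the relative complexities of some geometric problems. CCCG, 1995.

[18] E. Candès, L. Demanet, L. Ying. A fast butterfly algorithm for the computation of Fourier integral operators. Multiscale Model. Simul., 2009.

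[19] P. Callahan, S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. J. ACM, 1995.

[20] J. Cheeger, S.-T. Yau. A lower bound for the heat kernel. Comm. Pure Appl. Math., 1981.

[21] R. Camporesi. Harmonic analysis and propagators on homogeneous spaces. Phys. Rep., 1990.

## A Proofs

### A.1 Proof of Lemma 3.3

Use (1) at the base point $(x,y)$. Within the patch,
$$p=\xi+O(r_0|\xi|),\qquad q=\zeta+O(r_0|\zeta|),\qquad R=R_4+O(r_0|\xi|^2|\zeta|^2).$$
By compactness there is $\kappa>0$ such that $R_4\le-2\kappa|\xi|^2|\zeta|^2$ whenever $\xi^\top M\zeta=0$.

*Step 1.* We show that, for small $r_0$,
$$\langle p,q\rangle\ge0\quad\Longrightarrow\quad\Delta\le-\kappa|\xi|^2|\zeta|^2.\tag{2}$$
Suppose first that $\langle p,q\rangle\ge r_0|\xi||\zeta|$. Since $|\xi||\zeta|\le2r_0^2$, we get $\Delta\le(C-1/(2r_0))|\xi|^2|\zeta|^2$.

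Otherwise $|\xi^\top M\zeta|\le Cr_0|\xi||\zeta|$, and moving $\zeta$ by $O(r_0|\zeta|)$ makes this product vanish. Then $\Delta\le R\le(-2\kappa+Cr_0)|\xi|^2|\zeta|^2$. Both cases give (2).

*Step 2.* Write the points of $\Sigma(y)$ as $x+\xi_k$ and those of $\Sigma(x)$ as $y+\zeta_l$. We may assume that all these vectors are nonzero. Since $x$ and $y$ are partners,
$$\langle\xi_k,e_k\rangle\ge0,\qquad\langle\zeta_l,e_l\rangle\ge0.\tag{3}$$
We claim that $\langle p(\xi_k),q(\zeta_l)\rangle\ge0$ for some $k,l$.

If not, the $p(\xi_k)$ span a sector of angle $\alpha<\pi$, and the $q(\zeta_l)$ lie in its polar sector, of angle $\pi-\alpha$. One of the two sectors has angle at most $\pi/2$; say the first, the other case being identical. The $\xi_k$ then lie in a sector of angle $\pi/2+O(r_0)<3\pi/4$. Its open polar sector has angle greater than $\pi/4$, so it contains some $e_k$. This contradicts (3).

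*Step 3.* For this $k,l$, separable terms cancel and give
$$\Delta(\xi_k,\zeta_l)=D(x+\xi_k,y+\zeta_l)+D(x,y)-D(x+\xi_k,y)-D(x,y+\zeta_l)\ge-2\eta.$$
By (2), $|\xi_k|^2|\zeta_l|^2\le2\eta/\kappa$. ∎

### A.2 Proof of Proposition 3.4 for regular costs

Restrict $G$ to each patch in turn. Find the eight extreme points of each side of each block of $G$. Taking maxima over the blocks containing a point gives all the sets $\Sigma(z)$.

For each $y$, build a partition $\mathcal W(y)$ of the first square of the patch. Split a dyadic square of side $r$ whenever $r>\sqrt\eta$ and its distance to $\Sigma(y)$ is at most $r$. There are $O(\Lambda)$ levels and $O(1)$ squares per level.

Let $(x,y)\in G$, and let $Q\in\mathcal W(y)$ contain $x$ and have side $r$. Either $r\le\sqrt\eta$, or $\operatorname{dist}(x,\Sigma(y))>r$. Using Lemma 3.3 in the second case, we get
$$\operatorname{dist}(y,\Sigma(x))\le Ct_r,\qquad t_r:=\min(1,\sqrt\eta/r).$$

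Fix a small constant $\theta$. For a dyadic square $Q$ of side $r$ and a square $Q'$ in a grid of side $\theta t_r$, form the block
$$\{x\in X\cap Q:\operatorname{dist}(Q',\Sigma(x))\le Ct_r\}\times\{y\in Y\cap Q':Q\in\mathcal W(y)\}.$$
These blocks cover $G$. They are disjoint, because a pair determines $Q$ and then $Q'$. Each point belongs to $O(1)$ blocks per level, so the blocks can be assembled by listing memberships and sorting.

Apply (1) at the centers of $Q$ and $Q'$, and rescale both squares to $[-1,1]^2$. On $\mathbb D$, the remainder is at most $Cr^2\theta^2t_r^2\le C\theta^2\eta$. This is at most $\eta/40$ for small $\theta$. ∎

### A.3 Proof of Proposition 3.4 near the antipode

Take the gnomonic projection at the center of the cap containing $-Y$. Put the other center on the positive first axis, and divide coordinates by $\rho$. From now on, $x,y\in\mathbb R^2$ denote the coordinates of a point of $X$ and of a point of $-Y$. For $\rho_0\le1/10$,
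$$x\in(1,0)+[-0.1,0.1]^2,\qquad y\in[-0.1,0.1]^2.$$
Lines represent great circles. The cost is $c=(\pi-u)^2$, where
$$\tan u=\rho\,\frac{\sqrt{|x-y|^2+\rho^2(x_1y_2-x_2y_1)^2}}{1+\rho^2\langle x,y\rangle}.$$
For $x\ne y$, the quotient $u/\rho$ is analytic in $(\rho,x,y)$, including at $\rho=0$. In particular,
$$c=\pi^2-2\pi\rho|x-y|+\rho^2r(x,y),\qquad|\nabla r|\le C.\tag{4}$$

*Step 1: Tubes.* Put $\sigma_0=C_0\sqrt\rho$. The constant $C_0$ is chosen in Step 4, and $\rho_0$ is then taken small enough that $\sigma_0\le1$. For $\sigma=2^k\sigma_0\le1$ with $k\geq0$, and $m,b\in\sigma\mathbb Z\cap[-\frac12,\frac12]$, define the tube
$$T=\{z:|z_2-mz_1-b|\le2\sigma\}.$$
Its *tube coordinates* are $z_1$ and $\hat z_2=(z_2-mz_1-b)/\sigma$.

The line through a pair $(x,y)$ has slope $m^*\in[-\frac14,\frac14]$. Rounding its slope and intercept to $\sigma\mathbb Z$ gives the *rounded tube*, which contains both points and has $|m-m^*|\le\sigma/2$. Conversely, any tube containing both points has $|m-m^*|\le5\sigma$. There are $O(1)$ such tubes per scale.

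In tube coordinates, expand
$$u/\rho=U_0+\sigma U_1+\sigma^2U,$$
where $U_0,U_1$ do not depend on $\sigma$, and $U$ is analytic in all variables and parameters. The term $U_0$ is separable because distance is additive along the axis, a great circle. The term $U_1$ is separable because the first variation of distance at one endpoint depends only on the tangent of the axis there. Thus, up to separable terms,
$$c=\rho\sigma^2\,\widetilde c,\qquad\widetilde c=-2\pi U+\frac{\rho}{\sigma^2}\Big(\frac u\rho\Big)^2.\tag{5}$$
Since $\rho/\sigma^2\le C_0^{-2}$, the function $\widetilde c$ is holomorphic and uniformly bounded on a fixed complex neighborhood of its domain.

*Step 2: The thinnest tubes carry a regular cost.* For $\sigma=\sigma_0$ we have $\rho=\sigma^2/C_0^2$. Then $\widetilde c$ depends analytically on the parameters $(\sigma,m,b)$, which range over a compact set once $\sigma=0$ is included. For $\sigma>0$ it is strong MTW by Theorem 2.3.

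At $\sigma=0$, write $s=x_1-y_1>0$ and $t=\hat x_2-\hat y_2$. Then
$$\widetilde c=\frac{1+m^2}{C_0^2}s^2-\frac{\pi}{(1+m^2)^{3/2}}\frac{t^2}s.$$
Rescaling the coordinates turns this into $s^2/2-t^2/(2s)$, whose mixed Hessian has determinant $-1/s\neq0$. For this cost $P=(s+t^2/(2s^2),-t/s)$, and
$$-D_x^2\widetilde c(\xi,\xi)=-\xi_1^2+\frac{N^2}s,\qquad N=\xi_2+P_2\xi_1,\quad s=P_1-\tfrac12P_2^2.$$
Along the direction $(-\xi_2,\xi_1)$ in $P$, we have $N'=\xi_1^2$, $N''=0$, $s'=-N$ and $s''=-\xi_1^2$. The second derivative is therefore
$$\frac2s\Big(\xi_1^2+\frac{N^2}s\Big)^2+\frac{N^2\xi_1^2}{s^2}>0\qquad(\xi\ne0).$$
Hence the family is regular, with uniform constants.

*Step 3: Assigning pairs to tubes.* For a point $z$, let $m^-(z)$ and $m^+(z)$ be the least and greatest slopes to its partners. We compute them by tangent queries to the convex hulls of the sides of the blocks of $G$. Put
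$$\ell_z(m)=\min\big(m-m^-(z),\,m^+(z)-m\big).$$
This function is $1$-Lipschitz. Say that $z$ is *attached* to $T$ if $z\in T$ and $|\ell_z(m)|\le30\sigma$. Say that it *straddles* $T$ if, in addition, $\ell_z(m)\ge8\sigma$.

Attachment forces $m$ to be within $30\sigma$ of $m^-(z)$ or $m^+(z)$. A point is therefore attached to $O(1)$ tubes per scale.

Let $(x,y)\in G$ have slope $m^*$. Both $\ell_x(m^*)$ and $\ell_y(m^*)$ lie in $[0,\frac14]$. Let $\ell$ be the larger.

- If $\ell<10\sigma_0$, both points are attached to the rounded tube of scale $\sigma_0$.
- Otherwise, choose the scale with $10\sigma\le\ell<20\sigma$. Both points are attached to the rounded tube of that scale, and at least one straddles it.

For each tube of scale $\sigma_0$, restrict $G$ to the attached points and apply Appendix A.2 to $\widetilde c$, with tolerance $\eta/(\rho\sigma_0^2)$. This covers all pairs of the first kind.

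*Step 4: The relevant straddling points form a cluster.* Let
$$\omega_m=\frac{(1,m)}{\sqrt{1+m^2}},\qquad\psi_x(m)=f(x)-2\pi\rho\langle\omega_m,x\rangle.$$
Let $(x,y)\in G$ have slope $m^*$, and let $x'\in X$. We have $D(x,y)\le D(x',y)+\eta$. Also $|x'-y|\ge\langle\omega_{m^*},x'-y\rangle$, with equality for $x'=x$. By (4),
$$\psi_x(m^*)\le\psi_{x'}(m^*)+\eta+C\rho^2|x-x'|.\tag{6}$$

For each tube $T$ of slope $m$, let $x_T$ minimize $\psi_x(m)$ among the points of $X$ that straddle $T$. Suppose that $T$ is the rounded tube of $(x,y)\in G$ and that $x$ straddles $T$. Put
$$\xi=x-x_T,\qquad\bar\eta=\eta+C\rho^2|\xi|,\qquad\psi=\psi_x-\psi_{x_T}.$$
By (6), $\psi\le\bar\eta$ at $m^-(x)$, $m^*$ and $m^+(x)$. By (6) and the choice of $x_T$, we have $\psi\ge-\bar\eta$ at $m^-(x_T)$, $m$ and $m^+(x_T)$. Applying the intermediate value theorem between corresponding slopes gives $m_1,m_2,m_3\in[-\frac12,\frac12]$ with
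$$m_1\le m-8\sigma,\qquad|m_2-m|\le\sigma/2,\qquad m_3\ge m+8\sigma,\qquad|\psi(m_i)|\le\bar\eta.$$

The chords $\omega_{m_2}-\omega_{m_1}$ and $\omega_{m_3}-\omega_{m_2}$ have length at least $\sigma$. The component of $\rho\xi$ along each chord is thus $O(\bar\eta/\sigma)$. The two chord directions make an angle in $[\sigma,\frac12]$, and the normal $\omega_m^\perp$ lies between them. Consequently,
$$\rho|\xi|\le C\bar\eta/\sigma^2,\qquad\rho|\langle\omega_m^\perp,\xi\rangle|\le C\bar\eta/\sigma.$$
The first bound gives $\bar\eta\le\eta+C\bar\eta/C_0^2$, with $C$ independent of $C_0$. Choose $C_0$ so that $\bar\eta\le2\eta$. Then, in tube coordinates,
$$x\text{ is within }C\eta'\text{ of }x_T,\qquad\eta':=\eta/(\rho\sigma^2).\tag{7}$$

*Step 5: The remaining blocks.* For each tube, form the block
$$\{x\text{ straddling }T\text{ and satisfying (7)}\}\times\{y\text{ attached to }T\}.$$
Do the same with the roles exchanged, using $\psi_y(m)=h(y)+2\pi\rho\langle\omega_m,y\rangle$, which also satisfies (6). These blocks cover all pairs of the second kind.

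Cut the cluster side into squares of side $\theta\min(1,\eta')$ and the other side into squares of side $\theta$, in tube coordinates. This produces $O(1)$ sub-blocks. On each complexified sub-block, the cross-difference $\Delta$ of $\widetilde c$, based at the centers, is at most $C\theta^2\eta'$ in modulus. By (5), for small $\theta$ each sub-block is $(\eta/40)$-flat, with $p_x=q_y=0$.

There are $O(\Lambda)$ scales, so each point lies in $O(\Lambda)$ blocks in all. If a pair of slope $m^*$ belongs to a block of Step 5 at scale $\sigma$, then $\ell_x(m^*)$ or $\ell_y(m^*)$ lies in $[3\sigma,35\sigma]$. This leaves $O(1)$ scales, hence $O(1)$ tubes. The pair also lies in at most one block of Step 3 for each of $O(1)$ thinnest tubes. ∎

### A.4 Proof of Lemma 3.5

We may take $a_x=0$. Write $p=(p^1,p^2)$ and $q=(q^1,q^2)$.

*Construction.* We recurse on open vertical slabs, each carrying a list of points $y$. Start with the whole plane and all $y$, and stop at slabs containing no $p_x$.

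In a slab, let $m$ be a median among the values $p_x^1$. Compute the upper concave envelope $\chi_m$ of the points $(q_y^2,\,mq_y^1+b_y)$ for $y$ in the list. Say that $y$ *touches* the line $p^1=m$ if its point is at most $\eta$ below this envelope.

- If $y$ touches the line, store it at the line and pass it to both sub-slabs.
- Otherwise, some convex combination $(\bar q,\bar b)$ of two listed points has $\bar q^2=q_y^2$ and satisfies
$$\langle p,\bar q\rangle+\bar b>\langle p,q_y\rangle+b_y+\eta\tag{8}$$
on the line. The difference of the two sides is affine in $p^1$ alone, so (8) holds on a closed half-plane bounded by the line. Pass $y$ only to the other side.

When $y$ arrives in a slab and touches both of its walls, store it at that slab and remove it from the list.

*Size.* Suppose $y$ touches a wall of its current slab. Inequality (8) cannot hold on that wall, because lists only shrink. So if $y$ misses the median line, it stays next to the touched wall. If it touches the median line, it is removed in one sub-slab and touches a wall of the other. Hence $y$ survives in at most two lists per depth and is stored $O(\log N)$ times.

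*Queries.* Fix $x$, and consider the slabs containing $p_x$ and the median line on which it ends. The $O(\log N)$ sets stored there are disjoint. By (8), they contain every $y$ with $s(x,y)\ge\varphi(x)-\eta$.

For a slab with walls $m_0,m_1$, write $p_x^1=(1-\lambda)m_0+\lambda m_1$. For the final line, take $m_0=m_1$. The function
$$\chi(t)=(1-\lambda)\chi_{m_0}(t)+\lambda\chi_{m_1}(t)+p_x^2t$$
is concave, and every point stored there satisfies $\chi(q_y^2)-\eta\le s(x,y)\le\chi(q_y^2)$.

Sort each stored set by $q_y^2$, and record the envelope values. Binary search over the distinct values of $q_y^2$ finds the maximum of $\chi$ on the set. Let $\widetilde\varphi(x)$ be the largest of these maxima, so that $\varphi\le\widetilde\varphi\le\varphi+\eta$.

Retain the points with $\chi(q_y^2)\ge\widetilde\varphi(x)-2\eta$. They satisfy both required inclusions, and they form an interval in each sorted set. Decompose that interval into $O(\log N)$ nodes of a balanced tree on the set. Each node, paired with the points $x$ that use it, is a block. The blocks are disjoint, and every point lies in $O(\log^2N)$ of them. The running time has the same bound per point. ∎

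### A.5 Summation on flat blocks

We use the usual interpolation argument of fast summation methods, as in [18].

**Lemma A.1.** *Let $K$ be fast on a block, and let $\alpha_x,\beta_y\in[-1,1]^2$. Let $F$ be holomorphic on $\mathbb D$ with $|F|\le e^{O(\Lambda)}$. On $[-1,1]^4$, assume that $F\ge e^{-O(\Lambda)}$ and that $F$ can be evaluated to any error $e^{-O(\Lambda)}$ in $\Lambda^{O(1)}$ operations. Then $F(\alpha_x,\beta_y)K(x,y)$ is fast.*

*Proof.* Tensor Chebyshev interpolation of degree $O(\Lambda)$ approximates $F$ on the cube to the required relative accuracy. The interpolant is a sum of $O(\Lambda^4)$ terms $F_{ij}T_i(\alpha)T_j(\beta)$, with $|T_i|,|T_j|\le1$ and $|F_{ij}|\le e^{O(\Lambda)}$.

Compute $K(T_jv)$ as $K((2+T_j)v)-2Kv$. Relative error $\delta'$ in these two positive products gives error at most $5\delta'Kv$. A small enough $\delta'=e^{-O(\Lambda)}$ suffices. ∎

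**Lemma A.2.** *The kernel $e^{-c/\varepsilon}$ is fast on every $O(\varepsilon\Lambda)$-flat block.*

*Proof.* By Lemma A.1 with $F=e^{-R/\varepsilon}$, it suffices to treat $e^{\langle p_x,q_y\rangle/\varepsilon}$. For accuracy $\delta'$, apply Lemma 3.5 with $b_y=\varepsilon\log v(y)$ and $\eta=\varepsilon\log(2n/\delta')$. The omitted pairs contribute at most a fraction $\delta'/2$ of each sum.

In a resulting block, fix one pair, with vectors $p_0,q_0$. Then $|\langle p_x-p_0,q_y-q_0\rangle|\le6\eta$ throughout the block.

Among the vectors $p_x-p_0$, let $u_1$ be a longest one, and let $u_2$ be one farthest from the line $\mathbb Ru_1$. Each vector can be written as $2\alpha_x^1u_1+2\alpha_x^2u_2$ with $\alpha_x\in[-1,1]^2$. Put $\beta_y^i=\langle u_i,q_y-q_0\rangle/(6\eta)\in[-1,1]$. The kernel is then a rank-one kernel times $e^{12\eta\langle\alpha_x,\beta_y\rangle/\varepsilon}$, and Lemma A.1 applies again. ∎

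### A.6 Proofs of Theorems 3.1 and 3.2

*Correctness of Algorithm 1.* Put
$$\Phi(x)=\max_y\big(g(y)-c(x,y)\big),\qquad E_\eta=\{(x,y):g(y)-c(x,y)\ge\Phi(x)-\eta\}.$$
We maintain the invariant
$$f\ge\Phi,\qquad G\supset E_\eta,\qquad f+c-g\le20\eta\ \text{ on }G.\tag{9}$$
It holds after step 1. It makes $G$ a $20\eta$-tight set with $h=-g$, so Proposition 3.4 carries out step 2.

After $\eta$ is halved, we have $\eta$-flat blocks covering $E_\eta$. In block $k$, dropping the remainder gives a function $s_k$ of the form in Lemma 3.5, with $|s_k-(g-c)|\le\eta$. Apply that lemma with tolerance $3\eta$, and set
$$f(x)=\eta+\max_k\widetilde\varphi_k(x),$$
where $k$ ranges over the blocks containing $x$. Since maximizing pairs are covered, $\Phi\le f\le\Phi+5\eta$.

Delete $x$ from the output of block $k$ if $\widetilde\varphi_k(x)<f(x)-7\eta$. Let $G$ be the union of the remaining output blocks.

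A pair of $E_\eta$ in block $k$ has
$$s_k\ge\Phi-2\eta\ge\max(\varphi_k-3\eta,\ f-7\eta),$$
so it is retained. Every retained pair has $g-c\ge\widetilde\varphi_k-10\eta\ge f-17\eta$. This restores (9).

At step 4 the flat blocks cover $E_{\eta_*}$. Pairs outside their union contribute at most $ne^{-\eta_*/\varepsilon}=\delta'/2$ times the full sum. We sum over the union by inclusion–exclusion. Each pair lies in $O(1)$ blocks, so only intersections of $O(1)$ blocks occur. Each point lies in $O(\Lambda)$ blocks, so it takes part in $\Lambda^{O(1)}$ such intersections.

Every intersection is an $O(\varepsilon\Lambda)$-flat block, and its sum is at most the full sum. Lemma A.2, with accuracy $\delta'\Lambda^{-O(1)}$, completes the computation. Thus $e^{-c/\varepsilon}$ is fast in both settings of Proposition 3.4. Adding a constant to a regular cost makes it nonnegative, so this proves Theorem 3.2. ∎

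*The whole sphere.* We use a well-separated pair decomposition [19] of $X$ and $-Y$. Project a quadtree on each face of a cube radially onto $\mathbb S^2$. Cells of level $k$ have diameter comparable to $2^{-k}$, and each is within distance $O(2^{-k})$ of $O(1)$ others.

Starting from level zero, consider pairs of equal-level cells, one meeting $X$ and the other meeting $-Y$. Let $\rho$ be the distance between their centers. Fix a small constant $\gamma\le1/20$, and then a large constant $C_1$.

- If both diameters are at most $\gamma\rho$, stop with a *separated* block.
- Otherwise, if $2^{-k}\le e^{-C_1\Lambda}$, stop with a *core* block.
- Otherwise, split both cells.

These blocks partition $X\times Y$. A pair of cells that is split has $\rho=O(2^{-k})$, so each point lies in $O(\Lambda)$ blocks. All terms are positive, so it suffices to treat each block with relative error $\delta$.

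On a separated block, $\rho\ge e^{-O(\Lambda)}$. If $\rho\le\rho_0$, the second setting of Proposition 3.4 applies. If $\rho\ge\rho_0$, use gnomonic charts at the two centers, scaled by $\rho$. By Theorem 2.3, these costs form a regular family with parameter $\rho\in[\rho_0,\pi]$. In both cases $\mathcal K_\varepsilon$ is fast.

By Lemma B.1 below,
$$\mathcal H_{\varepsilon/4}=a(w)\,\mathcal K_\varepsilon,\qquad w=\cos(d/2)=\tfrac12\sqrt{\textstyle\sum_{i=1}^3(x_i+y_i)^2}.$$
On a separated block, rescale gnomonic squares of side $O(\gamma\rho)$ around the two centers to $[-1,1]^2$. On $\mathbb D$ we then have $w=\sin(\rho/2)(1+O(\gamma))$. For small $\gamma$ this lies in the sector of Lemma B.1. Lemma A.1 shows that the heat kernel is fast.

On a core block, $\pi-d$ and $w$ are $O(e^{-C_1\Lambda})$. Cauchy's estimate on the disc of Lemma B.1 gives $|a(w)-a(0)|\le C\varepsilon^{-5/2}w$, while $a(0)\ge1/\pi$. For large $C_1$, both kernels are constant on the block up to relative error $\delta/4$. One sum over its points therefore suffices. This proves Theorem 3.1. ∎

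## B The Heat Kernel Amplitude

**Lemma B.1.** *There is an absolute $\gamma_0>0$ such that, for $0<\varepsilon\le1$,*
$$\mathcal H_{\varepsilon/4}=a(\cos(d/2))\,e^{-d^2/\varepsilon},$$
*where $a$ has the following properties.*

1. *$a\ge1/\pi$ on $[0,1]$.*
2. *$a$ is holomorphic, with $|a|\le C\varepsilon^{-3/2}$, on the sector $\{|\arg w|<\gamma_0,\ 0<|w|<1+\gamma_0\}$ and on the disc $\{|w|<\varepsilon/4\}$.*
3. *On $[0,1]$, $a$ can be evaluated to any error $e^{-O(\Lambda)}$ in $\Lambda^{O(1)}$ operations.*

*Proof.* The Cheeger–Yau comparison theorem [20] gives $\mathcal H_t\ge(4\pi t)^{-1}e^{-d^2/(4t)}$ on a closed surface of nonnegative curvature. This proves (1).

The Mehler–Dirichlet formula and Poisson summation give the classical identity [21]
$$\mathcal H_t=\frac{\sqrt2\,e^{t/4}}{(4\pi t)^{3/2}}\sum_{k\in\mathbb Z}(-1)^k\int_d^\pi\frac{(\phi+2\pi k)e^{-(\phi+2\pi k)^2/(4t)}}{\sqrt{\cos d-\cos\phi}}\,\mathrm d\phi.$$
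Set $w=\cos(d/2)$ and substitute $\cos(\phi/2)=w\cos\alpha$. With
$$E(s)=(2\arccos s)^2,\qquad\Gamma(\phi)=\frac{\sum_k(-1)^k(\phi+2\pi k)e^{-4\pi k(\phi+\pi k)/\varepsilon}}{\sin(\phi/2)},$$
we obtain
$$a(w)=\frac{2e^{\varepsilon/16}}{(\pi\varepsilon)^{3/2}}\int_0^{\pi/2}\Gamma\big(2\arccos(w\cos\alpha)\big)\,e^{-(E(w\cos\alpha)-E(w))/\varepsilon}\,\mathrm d\alpha.\tag{10}$$

On the rectangle $|\operatorname{Re}\phi|\le\pi+\varepsilon$, $|\operatorname{Im}\phi|\le1$, the $k$-th exponential in $\Gamma$ has modulus at most $e^{4\pi|k|-4\pi^2|k|(|k|-1)}$. The numerator is thus uniformly bounded. It is also odd, so $\Gamma$ is even, holomorphic and uniformly bounded on the rectangle.

It follows that $\Gamma(2\arccos s)$ is holomorphic near $[0,1]$. It is uniformly bounded in a fixed neighborhood of $[0,1]$ where $\operatorname{Re}s\ge0$, and also for $|s|\le\varepsilon/4$.

The function $E$ is holomorphic near $[0,1]$, with $E'\le-8$ on that interval. Hence $|\arg(-E')|\le\pi/4$ in a fixed neighborhood. For $w$ in a thin enough sector and real $\alpha\in[0,\pi/2]$,
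$$\operatorname{Re}\big(E(w\cos\alpha)-E(w)\big)=\int_{\cos\alpha}^1\operatorname{Re}\big(-wE'(\lambda w)\big)\,\mathrm d\lambda\ge0.$$
For $|w|<\varepsilon/4$, the same difference is $O(\varepsilon)$. In both cases the integrand of (10) is uniformly bounded, which proves (2).

For (3), fix $w\in[0,1]$, and let $\alpha$ range over a fixed thin rhombus with diagonal $[0,\pi/2]$. Then $\operatorname{Re}(w\cos\alpha)\ge0$. Integrating along the segment from $0$ to $\alpha$,
$$E(w\cos\alpha)-E(w)=\int_0^\alpha-E'(w\cos\beta)\,w\sin\beta\,\mathrm d\beta,$$
which again has nonnegative real part. The integrand of (10) is therefore holomorphic and uniformly bounded on the rhombus.

Discard intervals of length $e^{-O(\Lambda)}$ at both endpoints, and divide the rest into $O(\Lambda)$ intervals graded dyadically toward them. On each interval, Chebyshev interpolation of degree $O(\Lambda)$ gives the integral to error $e^{-O(\Lambda)}$. At each node, $\sin(\phi/2)\ge\sin\alpha\ge e^{-O(\Lambda)}$, so $O(\Lambda)$ terms of the series for $\Gamma$ suffice. ∎
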